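# SMOOTHING NOISY DATA WITH THE BEST ORTHOGONAL SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how close a truncated orthogonal series can come to a smoothing spline when the orthonormal system is arbitrary but does not change with the sample size. A periodic curve is observed in white noise. The criterion is the maximal pointwise mean squared error over a Sobolev ball of integer order $m$, for which the spline is the best linear estimator. The supremum, over all systems, of the lower limit of the relative efficiency is found in closed form. It equals $\sqrt\pi/2$ for $m=1$ and about 91.4% for $m=2$, and smooth bases approach it at all dyadic points simultaneously. If all points share one truncation, the best efficiency attainable almost everywhere is also found. For $m=2$ it is about 87.6%, against 83.3% for the trigonometric series. In the same case $m=2$, no continuous coiflet of order at least two gives a regression estimator with limiting efficiency above 93.7% at a dyadic point. A further bound covers arbitrary function classes and integrated squared errors.

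*Key words and phrases:* Nonparametric regression, orthogonal series, coiflets, smoothing splines, linear minimax risk, relative entropy.

## 1. Introduction

Our object is to find how much can be gained by a good choice of the orthonormal system in series estimation of a smooth curve.

Antoniadis (1994) considered the model

$$Y_l=g(l/N)+\epsilon_l,\qquad 0\le l<N=2^n, \tag{1.1}$$

with independent centred errors of variance $\sigma^2$, and estimators of the form

$$\hat g(t)=\sum_{k=1}^D\hat a_k\varphi_k(t). \tag{1.2}$$

He noted that their performance depends heavily on the system $(\varphi_k)$, and proposed coiflets as a system able to compete with cubic splines and second order kernels. He obtained the optimal rate for a weighted integrated error and studied the estimator at dyadic points. We ask how close to these competitors coiflets, or any other system, can come.

For integrated criteria much is known. The trigonometric spaces are optimal for mean square approximation of periodic Sobolev balls, and so are certain other spaces of translates (Sande, Manni and Speleers (2019), Ulitskaya (2020)). In a given basis, tapering improves on truncation (Watson (1969), Pinsker (1980), Donoho, Liu and MacGibbon (1990)).

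For the error at a point, the best linear estimators are also known (Sacks and Ylvisaker (1981), Li (1982), Donoho and Liu (1991)). The bias, variance and efficiency of wavelet kernels were studied by Antoniadis, Grégoire and McKeague (1994) and Huang (1999). We know of no earlier determination of the best pointwise risk over all orthonormal systems.

For one point and one sample size there is nothing to prove, since any kernel is a one-term series once its value at that point is redefined. The obstruction is that a single system must serve all bandwidths, and the estimators (1.2) have uncorrelated increments in $D$.

The dyadic points of Antoniadis show how to use this fact. At such a point the coiflet kernels of different levels are dilates of one function, and the standardized estimates form a stationary autoregression in the level. Splines with geometric bandwidths form another stationary sequence. We show that the least possible loss is given exactly by the relative entropy of the two spectral densities, even for systems with no dilation structure.

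Section 2 fixes the notation. The theorems are stated in Section 3 and illustrated in Section 4. Section 5 discusses their scope, and Section 6 contains the proofs.

## 2. A Short Review of Linear Smoothers

To treat all systems alike we use the white noise form of (1.1) on $\mathbb T=\mathbb R/\mathbb Z$,

$$dY(y)=g(y)\,dy+\sigma N^{-1/2}dW(y), \tag{2.1}$$

where $N>0$ may be real. Fix an integer $m\ge1$ and put

$$\gamma=\frac1{2m},\qquad h=(\sigma^2/N)^\gamma,\qquad \mathcal G=\{g\in H^m(\mathbb T):\|g^{(m)}\|\le1\}.$$

Here $\|\cdot\|$ is the $L^2$ norm. Changing the radius of the ball amounts to changing $\sigma$. Write

$$\|u\|_{-m}^2=\sum_{\xi\in2\pi\mathbb Z}\xi^{-2m}|\hat u(\xi)|^2,$$

where the term $\xi=0$ is zero if $\hat u(0)=0$ and infinite otherwise. As an estimator of $g(t)$, the statistic $\int K\,dY$ has maximal mean squared error $h^{2m-1}r_h(K,t)$ over $\mathcal G$, where

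$$r_h(K,t)=h\|K\|^2+h^{1-2m}\|\delta_t-K\|_{-m}^2. \tag{2.2}$$

Minimizing frequency by frequency gives the transfer function $\{1+(h\xi)^{2m}\}^{-1}$, which is that of the smoothing spline. The minimum satisfies

$$r_h^*=h\sum_\xi\frac1{1+(h\xi)^{2m}}\longrightarrow c_m=\frac{\gamma}{\sin\pi\gamma}\qquad(h\to0).$$

A *system* is an orthonormal sequence $(\varphi_k)$ of real bounded Borel functions on $\mathbb T$, not depending on $N$. With $\hat a_k=\int\varphi_k\,dY$, the estimator (1.2) has kernel $K_D^t=\sum_{k\le D}\varphi_k(t)\varphi_k$, and

$$\langle K_D^t,K_{D'}^t\rangle=\min(\|K_D^t\|^2,\|K_{D'}^t\|^2). \tag{2.3}$$

For a nonrandom truncation $D=D(N)$, its efficiency is

$$\mathrm{Eff}_N(t)=r_h^*/r_h(K_D^t,t).$$

The best efficiency that holds *uniformly* in $t$ follows from a classical trace argument (Fan (1949)). Let $a_\xi\in[0,1]$ be the squared norm of the projection of $e^{i\xi y}$ on the first $D$ functions. Then

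$$\int r_h(K_D^t,t)\,dt=h\sum_\xi\{a_\xi+(h\xi)^{-2m}(1-a_\xi)\}\ge h\sum_\xi\min\{1,(h\xi)^{-2m}\}.$$

Consequently

$$\limsup_{N\to\infty}\ \inf_t\mathrm{Eff}_N(t)\le e_m''=\pi c_m(1-\gamma), \tag{2.4}$$

with equality for the optimally truncated trigonometric system.

We also need kernels on the line, where $\|u\|_{-m}^2=(2\pi)^{-1}\int\xi^{-2m}|\hat u(\xi)|^2d\xi$. The spline kernel $K^*$ has Fourier transform $(1+\xi^{2m})^{-1}$ (Silverman (1984)). It is even, continuous and exponentially decreasing. Define

$$\mathrm{eff}(K)=\frac{c_m}{\min_{s>0}\{s\|K\|^2+s^{1-2m}\|\delta_0-K\|_{-m}^2\}}
=\Big(\frac{\|K^*\|}{\|K\|}\Big)^{2-2\gamma}\Big(\frac{\|\delta_0-K^*\|_{-m}}{\|\delta_0-K\|_{-m}}\Big)^{2\gamma}. \tag{2.5}$$

Call $K$ a *kernel of order $m$* if it is bounded and compactly supported, has integral one, and has zero moments of orders $1,\dots,m-1$. For such a kernel and $G=a^{-1}K((\cdot-t)/a)$ on $\mathbb T$, Riemann sums give, as $a\to0$,

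$$\|G\|^2\sim a^{-1}\|K\|^2,\qquad \|\delta_t-G\|_{-m}^2\sim a^{2m-1}\|\delta_0-K\|_{-m}^2. \tag{2.6}$$

## 3. Efficiency of Orthogonal Series Estimators

For $b>1$ consider two probability densities with respect to $d\omega/2\pi$ on $[-\pi,\pi]$:

$$p_b(\omega)=1+\frac2{1-\gamma}\sum_{k\ge1}\frac{\sinh\{(m-\frac12)k\log b\}}{\sinh(mk\log b)}\cos k\omega,\qquad
q_b(\omega)=1+2\sum_{k\ge1}b^{-k/2}\cos k\omega.$$

They are the spectral densities mentioned in the Introduction, for the bandwidth ratio $b$. Put

$$e_m(b)=\exp\Big\{-\frac{1-\gamma}{2\pi}\int_{-\pi}^\pi p_b\log\frac{p_b}{q_b}\,d\omega\Big\}. \tag{3.1}$$

**Lemma 3.1.** *The densities $p_b$ and $q_b$ are positive. Moreover $e_m\le e_m(b)<1$ and $e_m(b)\to e_m$ as $b\downarrow1$, where*

$$e_m=\Gamma(\gamma)^2\Big\{\frac{\gamma(1-\gamma)\sin\pi\gamma}{\pi}\Big\}^{1-\gamma}\exp\Big\{2\int_0^\gamma\log(2\sin\pi x)\,dx\Big\}. \tag{3.2}$$

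Our main result is that these constants are the exact limits of the series method in the model (2.1).

**Theorem 3.1.** *Let $b>1$, $N_0>0$ and $N_k=N_0b^{2mk}$.*

(a) *For every system, every point $t$ and every truncation rule,*

$$\liminf_{k\to\infty}\mathrm{Eff}_{N_k}(t)\le e_m(b),\qquad \liminf_{N\to\infty}\mathrm{Eff}_N(t)\le e_m.$$

(b) *Let $T\subset\mathbb T$ be countable and $\eta>0$. There are an orthonormal basis of $C^\infty$ functions and a truncation rule, not depending on $t$, such that*

$$\liminf_{k\to\infty}\mathrm{Eff}_{N_k}(t)\ge e_m(b)-\eta\qquad\text{for all }t\in T.$$

*There are also such a basis and rule with $\liminf_{N\to\infty}\mathrm{Eff}_N(t)\ge e_m-\eta$ for all $t\in T$.*

In (a), both the system and the truncation may be designed for the point $t$. In (b), $T$ may be the set of all dyadic points. The sample sizes $N=2^n$ of (1.1) correspond to $b=2^\gamma$.

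In view of (2.4), one might expect that the trigonometric system can be beaten only on a null set. This is false. Put

$$e_m'=\pi c_m\,2^{-\gamma}(1-\gamma^2)=2^{-\gamma}(1+\gamma)\,e_m''>e_m''.$$

**Theorem 3.2.** *Let the truncation be the same for all points.*

(a) *For every system, and along any given sequence $N\to\infty$, we have $\liminf\mathrm{Eff}_N(t)\le e_m'$ for almost every $t$.*

(b) *There are an orthonormal basis of $C^\infty$ functions and a truncation rule such that $\liminf_{N\to\infty}\mathrm{Eff}_N(t)=e_m'$ for almost every $t$.*

We now return to the sampled model (1.1). Let $\phi$ be a real, continuous, compactly supported orthonormal coiflet of order at least $m$. Thus $\phi$ is a kernel of order $m$, and its integer translates reproduce polynomials of degree less than $m$. Let $\phi_{j,l}$ be its periodized, normalized dilates and translates, and let $P_j$ be the projection on their span at level $j$. The periodic version of Antoniadis' estimator is

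$$\hat g=P_{j(n)}\Big(N^{-1/2}\sum_lY_l\phi_{n,l}\Big),\qquad 0\le j(n)\le n. \tag{3.3}$$

Its efficiency at $t$ is the spline risk $h^{2m-1}r_h^*$ divided by its own maximal mean squared error over $\mathcal G$.

**Theorem 3.3.** *For every such coiflet, every nonrandom sequence $j(n)$ and every dyadic $t$, the upper limit of the efficiency of* (3.3) *is at most $e_m(2)$.*

Since this bounds the upper limit, it covers the most favourable sample sizes.

The last result allows any class $\mathcal F$ of continuous functions and any loss $\int(\hat g-g)^2d\mu$, where $\mu$ is a finite measure. This includes Hölder balls and the weighted integrated error used by Antoniadis. In the model (2.1), let $R_N^*$ be the linear minimax risk. For a given system, let $R_N$ be the infimum over $D$ of the maximal risk of (1.2).

**Theorem 3.4.** *For every $\alpha>0$ and every $\mathcal F$, $\mu$ and system,*

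$$\liminf_{N\to\infty}N^{\frac{2\alpha}{2\alpha+1}}R_N^*\le\kappa_\alpha\limsup_{N\to\infty}N^{\frac{2\alpha}{2\alpha+1}}R_N,$$

*where*

$$\kappa_\alpha=\Big(\frac{2\alpha+2}{2\alpha+1}\Big)^{\frac{2\alpha}{2\alpha+1}}\Big(\frac{\alpha+1}{2\alpha+1}\Big)^{\frac2{2\alpha+1}}<1.$$

*Equality holds for a suitable system, with both sides positive and finite, when $\mu=\delta_t$ and $\mathcal F$ is defined by*

$$|g(t+y)+g(t-y)-2g(t)|\le2|y|^\alpha,\qquad |y|\le1/2. \tag{3.4}$$

For $\alpha=2$ the best linear estimator under (3.4) uses the Epanechnikov kernel. The best efficiency of an orthogonal series relative to it is therefore exactly $\kappa_2\approx0.943$, the familiar efficiency of the moving average.

## 4. Numerical Values and Examples

With $G$ denoting Catalan's constant, (3.2) gives

$$e_1=\frac{\sqrt\pi}2,\qquad e_2=\Gamma(1/4)^2\Big(\frac{3\sqrt2}{32\pi}\Big)^{3/4}e^{-G/\pi}.$$

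The table shows rounded values. The column $m=2$ is the comparison with the cubic spline.

| Efficiency | $m=1$ | $m=2$ |
|---|---|---|
| Best uniformly in $t$, $e_m''$ | 0.785 | 0.833 |
| Best almost everywhere, $e_m'$ | 0.833 | 0.876 |
| Best at one point, or at all dyadic points, $e_m$ | 0.886 | 0.914 |
| The same along dyadic bandwidths, $e_m(2)$ | 0.895 | 0.937 |

At a dyadic point and for large $j$, the kernel of $P_j$ is a dilate of

$$K_\phi(y)=\sum_l\phi(-l)\phi(y-l). \tag{4.1}$$

The variance of (3.3) there is $\sigma^22^{j}\|K_\phi\|^2/N$. The proper norming is thus $(N2^{-j})^{1/2}$, as in Antoniadis, Grégoire and McKeague (1994), rather than the $N^{1/2}$ printed in Theorem 3.2 of Antoniadis (1994).

For a simple example, take the Haar function with the value $1/2$ at its jumps. Then $K_\phi$ is uniform on $[-1,1]$, and $\mathrm{eff}(K_\phi)$ equals $\sqrt3/2\approx0.866$ for $m=1$ and $(135/256)^{1/4}\approx0.852$ for $m=2$. At dyadic points and favourable bandwidths it already beats the trigonometric system.

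The proof of the bound also improves every coiflet. By Lemma 6.2 and Eqs. (6.1) and (6.3), a fixed combination of the estimators at finitely many neighbouring levels multiplies $\mathrm{eff}(K_\phi)$ by a factor as close as desired to $1/e_m(2)$. The weights do not depend on the coiflet, and the computation still takes $O(N)$ operations.

## 5. Discussion and Open Questions

Our comparisons are between linear estimators with nonrandom tuning, so thresholding is not covered. Theorems 3.1, 3.2 and 3.4 concern the white noise model. In (1.1) the risk of an arbitrary system would also depend on the quadrature used for its coefficients, and we have made the transfer only for coiflets.

The bases in Theorems 3.1(b) and 3.2(b) show that the bounds are sharp. They are not wavelet bases and are not proposed for practical use. In particular, we have not shown that a single scaling function can approach $e_m(2)$, and the supremum of $\mathrm{eff}(K_\phi)$ over coiflets remains open.

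The constant of Theorem 3.4 is the best one valid for all classes, but a particular class may force a larger loss. The pointwise Sobolev problem with $m=2$ is an example.

## 6. Proofs of the Results

The bounds are obtained by combining estimators with different bandwidths, a device used for bias reduction by Schucany and Sommers (1977). In the Sobolev problem our weights come from an outer function of an annulus (see Sarason (1965)). The construction reverses this filter, much as translates are orthonormalized in wavelet theory (Daubechies (1992)). The splitting in the proof of Theorem 3.2(b) is a finite form of the dilation of Naimark (1940).

Except in Lemma 6.1 and in the proof of Theorem 3.4, we put $\alpha=m-\frac12$.

**Proof of Lemma 3.1.** The densities on the line

$$p(\tau)=\frac{\gamma\sin\pi\gamma}{(1-\gamma)(\cosh2\pi\gamma\tau-\cos\pi\gamma)},\qquad q(\tau)=\frac1{2\pi(\tau^2+1/4)}$$

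have characteristic functions $\sinh(\alpha u)/\{(1-\gamma)\sinh mu\}$ and $e^{-|u|/2}$. Hence $p_b$ and $q_b$ are the corresponding densities of $\tau\log b$ modulo $2\pi$, and they are positive. The ratio of their $k$th Fourier coefficients tends to $1/(1-\gamma)$, so they differ and $e_m(b)<1$.

By the log-sum inequality, their relative entropy is at most $I=\int p\log(p/q)$. As $b\downarrow1$, the periodizations of $p$ and $q$ with period $2\pi/\log b$ converge pointwise to $p$ and $q$. Fatou's lemma, applied to the nonnegative integrand $p\log(p/q)-p+q$, shows that the relative entropy tends to $I$.

It remains to compute $I$. Put $a=\pi\gamma$ and $J=\int_0^\gamma\log(2\sin\pi x)dx$. The substitution $e^{2a\tau}=\sin(a+\psi)/\sin\psi$ turns $p$ into the uniform law on $(0,\pi-a)$ and gives

$$2\cosh2a\tau-2\cos a=\frac{\sin^2a}{\sin\psi\,\sin(a+\psi)}.$$

Since $\int_0^\pi\log(2\sin\psi)d\psi=0$, it follows that

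$$\int p\log p=\log\frac{\gamma}{2(1-\gamma)\sin a}-\frac{2J}{1-\gamma}.$$

Next, $\log(\tau^2+\frac14)=2\int_0^\infty(e^{-u}-e^{-u/2}\cos\tau u)\,du/u$. Integrate against $p$, put $u=\gamma v$, and use Malmstén's integral for $\log\Gamma$. This yields

$$\int p\log(\tau^2+\tfrac14)\,d\tau=2\int_0^\infty\Big\{e^{-\gamma v}-\frac{e^{-\gamma v}-e^{-v}}{(1-\gamma)(1-e^{-v})}\Big\}\frac{dv}v=-2\log\gamma-\frac{2\log\Gamma(\gamma)}{1-\gamma}.$$

Therefore

$$I=\log\frac\pi{\gamma(1-\gamma)\sin a}-\frac{2\{J+\log\Gamma(\gamma)\}}{1-\gamma},$$

and $e^{-(1-\gamma)I}=e_m$. ∎

The next lemma is stated in the setting of Theorem 3.4. For a linear estimator with kernel $K(t,y)$, put

$$v(K)=\iint K^2\,dy\,d\mu(t),\qquad B(K)=\sup_{g\in\mathcal F}\|g-Kg\|_{L^2(\mu)},\qquad r_h(K)=hv(K)+h^{-2\alpha}B(K)^2.$$

With $h^{2\alpha+1}=\sigma^2/N$, its maximal risk is $h^{2\alpha}r_h(K)$. Let $c=\liminf_{h\to0}\inf_Kr_h(K)$. The *Sobolev case* is $\mathcal F=\mathcal G$, $\mu=\delta_t$ and $\alpha=m-\frac12$. There $r_h$ is (2.2) and $c=c_m$.

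For a real Laurent polynomial $\Lambda(z)=\sum_{|j|\le J}\lambda_jz^j$ with $\Lambda(1)=1$, define

$$\theta_1=\sum_{j,l}\lambda_j\lambda_lb^{\min(j,l)}=\frac1{2\pi}\int_{-\pi}^\pi|\Lambda(b^{1/2}e^{i\omega})|^2q_b(\omega)\,d\omega,\qquad
\theta_2=\max_{|z|=b^{-\alpha}}|\Lambda(z)|^2. \tag{6.1}$$

**Lemma 6.1.** *Let $h_k=h_0b^{-k}$. Assume either the Sobolev case or that all $\lambda_j\ge0$. Then the kernels $K_D$ of any system satisfy*

$$c\le\theta_1^{\frac{2\alpha}{2\alpha+1}}\theta_2^{\frac1{2\alpha+1}}\,\limsup_{k\to\infty}\ \inf_Dr_{h_k}(K_D).$$

**Proof.** We may assume that $c>0$ and that the upper limit $\rho$ is finite.

Suppose that $v(K_D)$ were bounded. The inequality $r_h(K_D)\ge c/2$ for one sufficiently small $h$ would then bound $B(K_D)$ away from zero, forcing $\rho=\infty$. Hence $v(K_D)\to\infty$, and each infimum is attained by some kernel $L_k$. After discarding finitely many $k$, the sequences

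$$x_k=h_kv(L_k),\qquad y_k=h_k^{-2\alpha}B(L_k)^2$$

are bounded.

The kernel $L_k$ minimizes $h_k^{2\alpha+1}v+B^2$. Adding the optimality inequalities for $k$ and $k+1$ shows that $v(L_k)$ is nondecreasing. By (2.3), the inner product of $L_k$ and $L_l$ in $L^2(d\mu\,dy)$ is therefore $v(L_{\min(k,l)})$.

For $k\ge J$ put $\tilde L_k=\sum_j\lambda_jL_{k+j}$. Then

$$h_kv(\tilde L_k)=\sum_{j,l}\lambda_j\lambda_lb^{\min(j,l)}x_{k+\min(j,l)},$$

so that

$$\sum_{k=J}^nh_kv(\tilde L_k)=\theta_1\sum_{k=J}^nx_k+O(1).$$

We claim that also

$$\sum_{k=J}^nh_k^{-2\alpha}B(\tilde L_k)^2\le\theta_2\sum_{k=J}^ny_k+O(1).$$

In the Sobolev case, the vectors $\beta_k=h_k^{-\alpha}(\delta_t-L_k)$ lie in the Hilbert space with norm $\|\cdot\|_{-m}$. Since $\sum\lambda_j=1$,

$$h_k^{-\alpha}(\delta_t-\tilde L_k)=\sum_j\lambda_jb^{-j\alpha}\beta_{k+j}.$$

The claim follows from Plancherel's theorem applied to $(\beta_k)_{0\le k\le n+J}$. If instead all $\lambda_j\ge0$, then $h_k^{-\alpha}B(\tilde L_k)\le\sum_j\lambda_jb^{-j\alpha}y_{k+j}^{1/2}$, and the claim follows from Minkowski's inequality.

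Choose $s>0$ with $s\theta_1=s^{-2\alpha}\theta_2$. This common value $\theta$ is the factor in the statement, and

$$\sum_{k=J}^nr_{sh_k}(\tilde L_k)\le\theta\sum_{k=J}^n(x_k+y_k)+O(1).$$

Dividing by $n$ and letting $n\to\infty$ gives $c\le\theta\rho$. ∎

**Lemma 6.2.** *There is a function $\Lambda$, analytic and without zeros near the annulus $b^{-\alpha}\le|z|\le b^{1/2}$, with real Laurent coefficients and $\Lambda(1)=1$, such that*

$$|\Lambda(b^{1/2}e^{i\omega})|^2=\theta_1\frac{p_b(\omega)}{q_b(\omega)},\qquad|\Lambda(b^{-\alpha}e^{i\omega})|^2=\theta_2,$$

*for constants satisfying $\theta_1^{1-\gamma}\theta_2^\gamma=e_m(b)$.*

**Proof.** The function $\log(p_b/q_b)=a_0+2\sum_{k\ge1}a_k\cos k\omega$ is real analytic, so the $a_k$ decrease geometrically. Hence

$$F(z)=\sum_{k\ge1}a_k\frac{(b^\alpha z)^k-(b^\alpha z)^{-k}}{2\sinh(mk\log b)}$$

is analytic near the annulus. On the inner circle $\operatorname{Re}F=0$. On the outer circle $2\operatorname{Re}F=\log(p_b/q_b)-a_0$, because $\alpha+\frac12=m$. By Parseval's identity,

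$$2F(1)=2\sum_{k\ge1}a_k\frac{\sinh(\alpha k\log b)}{\sinh(mk\log b)}=-\log e_m(b)-(1-\gamma)a_0.$$

Take $\Lambda=e^{F-F(1)}$, $\theta_2=e^{-2F(1)}$ and $\theta_1=e^{-a_0}\theta_2$. ∎

**Proof of Theorem 3.1(a).** The partial Laurent sums of $\Lambda$, normalized to equal one at $z=1$, converge to $\Lambda$ uniformly on the annulus. Their constants (6.1) therefore tend to those of Lemma 6.2. Since $2\alpha+1=2m$, Lemma 6.1 gives the first inequality. The second follows by letting $b\downarrow1$. ∎

For a function $f$ on the line, write $f_k(y)=b^kf(b^ky)$.

**Lemma 6.3.** *For every $\eta>0$ there is a $C^\infty$ kernel $K$ of order $m$ such that $\mathrm{eff}(K)\ge e_m(b)-\eta$ and*

$$\langle K,K_k\rangle=K(0)\qquad\text{for all }k\ge0. \tag{6.2}$$

**Proof.** Define the norm

$$[f]^2=\sup_x\frac{\|\sum_kx_kf_k\|^2}{\sum_{k,l}x_kx_lb^{\min(k,l)}},$$

the supremum being over finite nonzero real sequences. A function supported in one shell $S_k=\{b^k\le|y|<b^{k+1}\}$ has orthogonal dilates. Since $q_b$ is bounded away from zero, the identity in (6.1) gives $[f]\le C\sum_k\|f1_{S_k}\|$.

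We first filter the spline kernel. Partial fractions give, for $k\ge1$,

$$\langle K^*,K^*_k\rangle=c_m\frac{1-b^{-2\alpha k}}{1-b^{-2mk}},\qquad\|K^*\|^2=(1-\gamma)c_m.$$

Thus, with $X(z)=\sum x_kz^k$,

$$\Big\|\sum_kx_kK_k^*\Big\|^2=\frac{\|K^*\|^2}{2\pi}\int_{-\pi}^\pi|X(b^{1/2}e^{i\omega})|^2p_b(\omega)\,d\omega.$$

The map $f\mapsto b^\alpha f_1$ is unitary for $\|\cdot\|_{-m}$, and dilation fixes $\delta_0$. Hence, for any $f$ and whenever $X(1)=1$,

$$\Big\|\delta_0-\sum_kx_kf_k\Big\|_{-m}\le\max_{|z|=b^{-\alpha}}|X(z)|\ \|\delta_0-f\|_{-m}. \tag{6.3}$$

Fix $\varepsilon>0$. Take for $X$ a normalized partial Laurent sum of $1/\Lambda$, with $\Lambda$ from Lemma 6.2. If the sum is long enough, $L=\sum x_kK_k^*$ satisfies

$$[L]^2<v:=\frac{\|K^*\|^2}{\theta_1}+\varepsilon,\qquad
\|\delta_0-L\|_{-m}^2<\frac{\|\delta_0-K^*\|_{-m}^2}{\theta_2}+\varepsilon. \tag{6.4}$$

The function $L$ is even, continuous and exponentially decreasing, and $\hat L(\xi)=1+O(\xi^{2m})$.

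Next we localize. There are even $C^\infty$ kernels $M^{(n)}$ of order $m$, each equal to $v$ near zero, which converge to $L$ almost everywhere under a common bound $Ce^{-|y|/C}$. To obtain them, cut off and mollify $L$, alter it on a shrinking neighbourhood of zero, and restore the moments with small multiples of fixed even bumps supported away from zero.

By dominated convergence, $[M^{(n)}-L]\to0$. The Fourier transform of $M^{(n)}-L$ is bounded by $o(1)\min(1,|\xi|^m)$, so $\|M^{(n)}-L\|_{-m}\to0$ as well. Hence some $M=M^{(n)}$ satisfies both inequalities in (6.4).

Finally we make the orthogonality exact. Since $[M]^2<v$, the sequence

$$d_k=b^{-|k|/2}\big(v-\langle M,M_{|k|}\rangle\big)$$

is nonnegative definite. It has finite support, because $M=v$ near zero and $\int M=1$. By the Fejér–Riesz theorem, $d_k=\sum_ja_ja_{j+k}$ for a finite real sequence $(a_j)$.

Let $\chi$ be an odd $C^\infty$ function of unit norm, supported in $\{1<|y|<b\}$, whose moments of order less than $m$ vanish. We can make $\|\chi\|_{-m}$ arbitrarily small by taking a normalized $m$th derivative of a rapidly oscillating bump. Put

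$$K=M+\sum_ja_jb^{-j/2}\chi_j.$$

The functions $b^{-j/2}\chi_j$ are orthonormal, and they are orthogonal to all even functions. Therefore, for $k\ge0$,

$$\langle K,K_k\rangle=\langle M,M_k\rangle+b^{k/2}d_k=v=K(0).$$

In particular $\|K\|^2=v$. If $\|\chi\|_{-m}$ is small, $K$ also satisfies the second inequality in (6.4). By (2.5), $\mathrm{eff}(K)\ge\theta_1^{1-\gamma}\theta_2^\gamma-\eta$ when $\varepsilon$ is small. ∎

From now on $f_0=1,f_1,f_2,\dots$ denotes the real trigonometric basis, where $f_j$ has frequency $\xi_j=2\pi\lceil j/2\rceil$.

**Proof of Theorem 3.1(b).** Take $K$ from Lemma 6.3 and rescale it so that the minimum in (2.5) occurs at $s=1$. This preserves (6.2). Let $h_k=h_0b^{-k}$ correspond to $N_k$, and for large $k$ put $G_k^t=h_k^{-1}K((\cdot-t)/h_k)$. Then

$$r_{h_k}(G_k^t,t)\to c_m/\mathrm{eff}(K),\qquad \langle G_k^t,G_l^t\rangle=G_l^t(t)\quad(l\le k). \tag{6.5}$$

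Call $\{G_l^t:l\ge l_0\}$ a *tail* at $t$. We may assume that $T=\{t_1,t_2,\dots\}$ is infinite.

We start with $f_0$. At stage $s\ge1$ we introduce a tail at $t_s$, starting at an index $k_s>k_{s-1}$, and possibly the function $f_s$. For $k_s\le k<k_{s+1}$, let $V_k$ be spanned by everything introduced up to stage $s$, except the tail members of index greater than $k$. These spaces are nested and finite-dimensional.

We maintain the following property. Each function introduced so far either lies in a finite-dimensional space $U\subset C^\infty$ spanned by such functions, or belongs to one of finitely many tails. These tails are supported in disjoint neighbourhoods of their points, and their closed span $Z$ satisfies $U\cap Z=\{0\}$.

Moving the first member $G_l^t$ of a tail into $U$ preserves this property. Indeed, $G_l^t-b^{-1}G_{l+1}^t$ is orthogonal to all later members but not to $G_l^t$, so $G_l^t$ is not in the closed span of the remaining tail members.

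At stage $s$, first shorten the old tails in this way until they vanish near $t_s$. Then add $f_s$ to $U$, unless it already lies in $U+Z$. The unit sphere of $U$ is now at some distance $2d>0$ from $Z$. Choose a neighbourhood $A$ of $t_s$, disjoint from the other neighbourhoods, such that $\|u1_A\|\le d\|u\|$ for $u\in U$. After any tail supported in $A$ is added to $Z$, the distance is still at least $d$.

Let $k_s$ be so large that the new tail is supported in $A$ and all the old tails have started. For $k_s\le k<k_{s+1}$, every $f\in V_k$ can be written as $u+z$, where $u\in U$, $\|u\|\le\|f\|/d$, and $z$ is a combination of tail members of index at most $k$.

Let $t\in\{t_1,\dots,t_s\}$. By (6.5) and the disjointness of the supports, $z(t)=\langle G_k^t,z\rangle$. Taylor's formula and the equivalence of norms on $U$ then give

$$|f(t)-\langle G_k^t,f\rangle|=|u(t)-\langle G_k^t,u\rangle|\le C_sh_k^m\|f\|,$$

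where $C_s$ does not depend on $k_s$. Increase $k_s$ so that $C_sh_{k_s}^{1/2}\le1/s$.

Since $G_k^t\in V_k$, the reproducing kernel $R_k^t$ of $V_k$ satisfies $\|R_k^t-G_k^t\|\le h_k^\alpha/s$. Both functions have integral one, so the same bound holds in $\|\cdot\|_{-m}$. By (2.2) and (6.5),

$$r_{h_k}(R_k^t,t)\to c_m/\mathrm{eff}(K)\qquad\text{for every }t\in T.$$

The closure of $\bigcup V_k$ contains every $f_s$. The Gram–Schmidt process thus gives a $C^\infty$ orthonormal basis having the $V_k$ among its initial spans. This proves the first assertion.

For the second, use $V_k$ when $h_{k+1}<h\le h_k$. Then $r_h\le b^{2\alpha}r_{h_k}$. Since $e_m(b)\ge e_m$, it suffices to take $b$ close to one and to decrease $\eta$. ∎

**Proof of Theorem 3.2(a).** Put $H(x)=\min(\frac12,x^{-2m})$. Direct integration gives

$$\frac1{2\pi}\int_{\mathbb R}\{2H(x)-x^{2m}H(x)^2\}\,dx=\frac{2^\gamma}{\pi(1-\gamma^2)}=\frac{c_m}{e_m'}. \tag{6.6}$$

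Suppose that the assertion fails. Then there are a set $A$ of positive measure and a number $\rho<c_m/e_m'$ such that $r_h(K_D^t,t)\le\rho$ for all $t\in A$ and all large $N$ in the sequence.

Let $P$ be the projection on the first $D$ functions, $\chi$ the operator of multiplication by $1_A$, and $H_h$ the Fourier multiplier $H(h\xi)$. Put $z_\xi(t)=1-e^{-i\xi t}(Pe^{i\xi\cdot})(t)$. Then $\|\delta_t-K_D^t\|_{-m}^2=\sum\xi^{-2m}|z_\xi(t)|^2$, and

$$(h\xi)^{-2m}|z_\xi|^2\ge2H(h\xi)\operatorname{Re}z_\xi-(h\xi)^{2m}H(h\xi)^2.$$

This also holds for $\xi=0$, because finiteness of the risk forces $z_0=0$ on $A$. Summing over $\xi$ and integrating over $A$, we get

$$\rho|A|\ge h\operatorname{tr}(\chi P\chi)-2h\operatorname{Re}\operatorname{tr}(\chi PH_h)+|A|\,h\sum_\xi\{2H(h\xi)-(h\xi)^{2m}H(h\xi)^2\}. \tag{6.7}$$

Now

$$\operatorname{tr}(\chi PH_h)=\operatorname{tr}(\chi P\chi H_h)+\operatorname{tr}\{\chi P(H_h\chi-\chi H_h)\}.$$

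The first term is at most $\frac12\operatorname{tr}(\chi P\chi)$, because $\chi P\chi\ge0$ and $H_h\le\frac12$. For the second we use Hilbert–Schmidt norms. We have $\|\chi P\|_{HS}^2=\int_A\|K_D^t\|^2dt\le\rho/h$, while

$$h\|H_h\chi-\chi H_h\|_{HS}^2=\sum_\zeta|\widehat{1_A}(\zeta)|^2\;h\sum_\xi|H(h\xi+h\zeta)-H(h\xi)|^2\to0$$

by dominated convergence. The second term is therefore $o(1/h)$. Eqs. (6.6) and (6.7) now give $\rho\ge c_m/e_m'$, a contradiction. ∎

**Proof of Theorem 3.2(b).** We split each trigonometric function into several basis functions, which enter the series at different times.

Put $n_j=\lceil\log(3+\xi_j)\rceil$. Choose $C^\infty$ functions $d_{j,l}$ of unit norm, for $j\ge0$ and $1\le l<n_j$, such that all their supports are disjoint and $d_{j,l}\perp f_r$ for $r\le2^j$. Let $X_j$ be the span of $f_j$ and the $d_{j,l}$. Choose an orthonormal basis $\psi_{j,1},\dots,\psi_{j,n_j}$ of $X_j$ with $\langle\psi_{j,l},f_j\rangle=n_j^{-1/2}$. Define

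$$w(x)=(1-x^{2m}/2)_+,\qquad w_j=\frac{\lceil n_jw(h\xi_j)\rceil}{n_j},\qquad V(h)=\operatorname{span}\{\psi_{j,l}:l\le n_jw_j\}.$$

These finite-dimensional spaces increase as $h$ decreases, and their union contains every $f_j$.

Let $h$ be small and $\ell=\log(1/h)$. Then $w_j=0$ for $j>C/h$, and $w_j=1$ for $\xi_j\le1/(Ch\ell^\gamma)$. Let $J$ be the least integer with $2^J\ge C/h$. Obtain $V'(h)\subset V(h)$ by replacing $X_j$ with the span of $f_j$ for each $j\le J$. The codimension of $V'(h)$ is $O(\ell^2)$, and its listed generators are orthonormal.

Fix $t$. For small $h$, all $d_{j,l}$ with $j>J$ vanish at $t$. The reproducing kernel of $V'(h)$ at $t$ is then

$$K'=\sum_jf_j(t)(w_jf_j+u_j),$$

where $u_j$ is a combination of the $d_{j,l}$ with $\|u_j\|^2=w_j-w_j^2$. Since $w_j$ depends only on $\xi_j$, we have $\|K'\|^2=\sum_jw_j$.

The function $u_j$ vanishes unless $0<w_j<1$. Hence $\sum f_j(t)u_j$ has norm $O(h^{-1/2})$ and contains no frequency below $2^{h^{-1/2}}$, so its contribution to the bias is negligible. Also, $w_j-w(h\xi_j)$ is nonnegative and tends to zero uniformly in $j$. Riemann sums now give

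$$\limsup_{h\to0}r_h(K',t)\le\frac1{2\pi}\int_{\mathbb R}\{w+(1-w)^2x^{-2m}\}\,dx=\frac{c_m}{e_m'},$$

the integrand being that of (6.6).

The kernel of $V(h)$ is $K'+\Delta^t$, where $\Delta^t$ is the kernel of $V(h)\ominus V'(h)$. Thus $\int\|\Delta^t\|^2dt=O(\ell^2)$, and $\Delta^t$ contains no frequency below $1/(Ch\ell^\gamma)$. It follows that

$$\int\big\{h\|\Delta^t\|^2+h^{1-2m}\|\Delta^t\|_{-m}^2\big\}\,dt=O(h\ell^3).$$

This is summable along $h_k=k^{-2}$, so along that sequence the integrand tends to zero for almost every $t$.

Use $V(h_k)$ for $h_{k+1}<h\le h_k$, and apply the Gram–Schmidt process to these spaces. Since $h_{k+1}/h_k\to1$, the lower limit of the efficiency is at least $e_m'$ almost everywhere. Part (a) gives equality. ∎

**Proof of Theorem 3.3.** Let $R_j^t$ be the kernel of $P_j$ at $t$. It lies in the span of the $\phi_{n,l}$, so (3.3) has variance exactly $\sigma^2\|R_j^t\|^2/N$, as in the white noise model.

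For $g\in\mathcal G$, Taylor's formula and the moments of $\phi$ give

$$\Big|g(l/N)-\int g\Big(\frac{l+x}N\Big)\phi(x)\,dx\Big|^2\le CN^{1-2m}\int_{|y-l/N|\le C/N}g^{(m)}(y)^2dy.$$

Summing over $l$ shows that $\|N^{-1/2}\sum_lg(l/N)\phi_{n,l}-P_ng\|\le CN^{-m}$. The biases in the two models therefore differ by at most $CN^{-m}\|R_j^t\|$, which is $O(N^{1/2-m})$ times the standard deviation. So the ratio of the maximal risks tends to one uniformly in $j$, and we may work with (2.1).

For dyadic $t$ and large $j$, we have $R_j^t=2^jK_\phi(2^j(\cdot-t))$. The function $K_\phi$ is a kernel of order $m$, by polynomial reproduction. Along a subsequence on which $j(n)$ is bounded, the efficiency tends to zero. Along one on which $j(n)\to\infty$, (2.5) and (2.6) bound its upper limit by $\mathrm{eff}(K_\phi)$.

Let $s$ be the minimizer in (2.5). Along $h=s2^{-j}$, the efficiency of $R_j^t$ tends to $\mathrm{eff}(K_\phi)$. Theorem 3.1(a) with $b=2$, applied to the periodized wavelet basis, gives $\mathrm{eff}(K_\phi)\le e_m(2)$. ∎

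**Proof of Theorem 3.4.** Apply Lemma 6.1 with $\lambda_j$ proportional to $b^{-(\alpha+1)j}$ for $0\le j\le J$, and zero otherwise. As $J\to\infty$,

$$\theta_1\to\frac{1-b^{-2\alpha-2}}{1-b^{-2\alpha-1}},\qquad\theta_2^{1/2}\to\frac{1-b^{-\alpha-1}}{1-b^{-2\alpha-1}}.$$

Letting $b\downarrow1$ proves the inequality.

For the class (3.4), take $t=0$. A kernel with finite maximal bias is even and has integral one, and then $B(K)=\int|K(y)||y|^\alpha dy$. With $k_s(y)=(1-|y/s|^\alpha)_+$,

$$1=\int K\le\|K\|\,\|k_s\|+s^{-\alpha}B(K)\le\Big\{\frac{\sigma^2}N\|K\|^2+B(K)^2\Big\}^{1/2}\Big\{\frac N{\sigma^2}\|k_s\|^2+s^{-2\alpha}\Big\}^{1/2}.$$

Equality holds for $K=k_s/\int k_s$ when $s$ is a suitable multiple of $N^{-1/(2\alpha+1)}$. This recovers the known optimal kernel (compare Sacks and Ylvisaker (1981)).

Relative to the uniform kernel with the same support, its squared norm is multiplied by $(2\alpha+2)/(2\alpha+1)$ and its maximal bias by $(\alpha+1)/(2\alpha+1)$. The optimally tuned moving average therefore has efficiency $\kappa_\alpha$. This is less than one, because the uniform kernel does not give equality above.

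Finally, orthonormalize the indicators of the intervals $[-1/l,1/l]$, $l=2,3,\dots$. The resulting series estimators at zero are exactly the moving averages over these intervals. The ratios of successive widths tend to one, so this system attains $\kappa_\alpha$. ∎
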